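\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\bm{G}}

\title{\LARGE\bf The BiLipREN and Its Contracting Inverse:\\
A Short Proof from a Single Norm Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang and Manchester gave a strict matrix inequality under which a
recurrent equilibrium network, with activation slopes in $[0,1]$, and its
inverse are both well-posed, contracting and bi-Lipschitz. We give a short,
self-contained proof of their theorem. After a classical change of
variables, the hypothesis becomes a norm inequality for the linear part of
the network, and all six conclusions are read off from it. Beyond linear
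algebra, the only result used is Banach's fixed point theorem. Two
coefficients are interchanged in the printed hypothesis, and a scalar
example shows that this invalidates the stated bi-Lipschitz constants. We
prove the intended theorem in full and deduce the correct constants for the
printed hypothesis.
\end{abstract}

\section{Introduction}

A learned dynamical model is useful for inversion only if it can be run
reliably in both directions. The bi-Lipschitz recurrent equilibrium network
(biLipREN) of Zhang, Wang and Manchester \cite{zwm25} was designed for this
purpose. Their main result \cite[Thm.~2]{zwm25} derives three properties of
the model, and the same three for its inverse, from one matrix inequality.
The implicit layer has a unique solution, initial conditions are forgotten
exponentially, and the incremental gain is bounded above and below.

Earlier arguments first solve the implicit layer by a separate existence
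theorem and then estimate trajectories. Here we make one estimate
\emph{before} the activation is connected to the linear part. That estimate
both solves the implicit layer and controls the trajectories, whichever
external signal is taken as the input.

\subsection{Earlier Proofs}

The proof in \cite{zwm25} has four components:
\begin{itemize}
\item the well-posedness theorem for equilibrium networks
\cite[Thm.~1]{lben}, obtained there from a representation of the activation
as a proximal operator, or alternatively from an auxiliary contracting
differential equation;
\item the contraction and dissipativity theorem for recurrent equilibrium
networks (RENs) \cite[Thm.~1]{ren};
\item a lemma converting strong input-output monotonicity into bi-Lipschitz
bounds \cite[Lem.~1]{zwm25};
\item a congruence that produces a second matrix inequality, so that these
results can be applied again to the inverse.
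\end{itemize}

The closest work is the extended version \cite{zwm26}. Its Theorem~2 treats
general state-space models without a congruence, by observing that a model
and its inverse share their trajectories and hence a dissipation
inequality. We borrow this observation. That theorem starts from a forward
model already known to be well defined and dissipative, which for a REN is
the content of the first two components. It then obtains the existence of
the inverse from the Browder--Minty theorem, through the monotonicity lemma
\cite[Lem.~1]{zwm26}.

\subsection{Loop Transformations and Operator Splitting}

Our tools are classical. Replacing the activation $\sigma$ by its
reflection $2\sigma-\mathrm{id}$ is the loop transformation of absolute
stability theory \cite{zames}, and an instance of Minty's correspondence
between monotone and nonexpansive maps \cite{minty}. It has been applied to
the synthesis of REN controllers in \cite{junnarkar}. The fixed point
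iteration that arises below is Peaceman--Rachford splitting \cite{lions}
with unit step, which is used to evaluate equilibrium networks in
\cite{winston,lben,ren}. Diagonal conditions for unique equilibria of
neural networks are older; see \cite{forti}. Summing a storage inequality
is the standard argument of dissipativity theory \cite{willems}. Describing
a sector by its center and radius goes back to \cite{zames}, and this disk
appears in the scaled relative graphs of \cite{zwm25,zwm26}.

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Thm.~2]{zwm25}, with its misprint corrected, from the
single inequality \eqref{eq:key}. None of the four components above is
invoked, and neither proximal operators nor the Browder--Minty theorem are
needed. The two directions are handled by the same lines of proof.
\item Under the same hypotheses, we obtain robust invertibility without the
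extra condition on the output map in \cite[Thm.~1]{zwm25}.
\item We show that the correction is necessary, and state what the printed
hypothesis implies.
\end{itemize}

{\bf Notation.} The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$
for $P\succ0$. Sequences $\N\to\R^m$ form the space $\ell^m$, on which
$\|u\|_T^2=\sum_{t=0}^T|u_t|^2$. The prefix $\Delta$ marks the difference
between two values of a variable.

\section{Preliminaries}

We use the definitions of \cite{zwm25}. A model
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),
\end{equation}
with $x_t\in\R^n$ and $u_t,y_t\in\R^m$, induces a causal operator
$\G_a:u\mapsto y$ on $\ell^m$ for each initial state $x_0=a$.

\begin{defn}
The model is \emph{contracting} if there are $\kappa>0$ and
$\alpha\in[0,1)$ such that any two trajectories with a common input obey
$|\Delta x_t|\le\kappa\alpha^t|\Delta x_0|$ for all $t\in\N$.
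\end{defn}

\begin{defn}
For $0<\mu\le\nu$, the model is \emph{$(\mu,\nu)$-biLipschitz} if any two
trajectories with a common initial state obey
\[
\mu\|\Delta u\|_T\le\|\Delta y\|_T\le\nu\|\Delta u\|_T
\quad\text{for all }T\in\N.
\]
\end{defn}

To the interval $[\mu,\nu]$ we attach its center $c=(\mu+\nu)/2$, its
radius $r=(\nu-\mu)/2$, and the weights
\begin{equation}\label{eq:weights}
\xi=\frac{2\mu\nu}{\mu+\nu}=\frac{c^2-r^2}{c},\qquad
\rho=\frac{2}{\mu+\nu}=\frac1c.
\end{equation}
The associated supply rate is
\begin{equation}\label{eq:supply}
\begin{split}
s(u,y)&:=2u^\top y-\xi|u|^2-\rho|y|^2\\
&\phantom{:}=\tfrac1c\bigl(r^2|u|^2-|y-cu|^2\bigr).
\end{split}
\end{equation}

\section{Bi-Lipschitz RENs and Their Inverses}

\subsection{The Forward and Inverse Models}

A REN \cite{ren} consists of an affine equation and an activation:
\begin{subequations}\label{eq:ren}
\begin{align}
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
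&=\underbrace{\begin{bmatrix}
A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}
\end{bmatrix}}_{W}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}
+\begin{bmatrix}b_x\\ b_v\\ b_y\end{bmatrix},\label{eq:affine}\\
w_t&=\sigma(v_t).\label{eq:activation}
\end{align}
\end{subequations}
Here $v_t,w_t\in\R^q$. The function $\sigma:\R\to\R$ acts entrywise and is
\emph{slope-restricted in $[0,1]$}, meaning that all its difference
quotients lie in that interval. The REN is \emph{well-posed} if
\begin{equation}\label{eq:implicit}
w=\sigma(Dw+b_w)
\end{equation}
with $D=D_{11}$ has exactly one solution $w$ for every $b_w\in\R^q$. It is
then a model of the form \eqref{eq:system}.

When $D_{22}$ is invertible, the last row of \eqref{eq:affine} is
equivalent to
\[
u_t=D_{22}^{-1}(y_t-C_2x_t-D_{21}w_t-b_y).
\]
Inserting this into the other rows gives the \emph{REN inverse} of
\cite[Eqs.~(25)--(26)]{zwm25},
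\begin{equation}\label{eq:iren}
\begin{bmatrix}x_{t+1}\\ v_t\\ u_t\end{bmatrix}
=\hat W\begin{bmatrix}x_t\\ w_t\\ y_t\end{bmatrix}+\hat b,
\qquad w_t=\sigma(v_t).
\end{equation}
This is a REN with input $y$ and output $u$. Its well-posedness refers to
\eqref{eq:implicit} with $D$ equal to the middle block of $\hat W$, namely
$\hat D_{11}=D_{11}-D_{12}D_{22}^{-1}D_{21}$. We never compute with the
entries of $\hat W$. We use only that the affine equations in
\eqref{eq:ren} and \eqref{eq:iren} have the same solutions.

\subsection{Well-posedness, Contraction and Bi-Lipschitzness}

For $P=P^\top\succ0$ and diagonal $\Lambda\succ0$, write
$\mathcal W=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$ and
\begin{equation}\label{eq:M}
\begin{split}
M={}&\begin{bmatrix}
P&-C_1^\top\Lambda&C_2^\top\\
-\Lambda C_1&\mathcal W&D_{21}^\top-\Lambda D_{12}\\
C_2&D_{21}-D_{12}^\top\Lambda&D_{22}+D_{22}^\top-\xi I
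\end{bmatrix}\\
&-W_x^\top PW_x-\rho\,W_y^\top W_y,
\end{split}
\end{equation}
where $W_x=[A\;\;B_1\;\;B_2]$ and $W_y=[C_2\;\;D_{21}\;\;D_{22}]$.

\begin{thm}[Zhang, Wang and Manchester]\label{thm:main}
Let $0<\mu\le\nu$ and let $\sigma$ be slope-restricted in $[0,1]$. Assume
that $M\succ0$ for some $P=P^\top\succ0$ and some diagonal
$\Lambda\succ0$. Then:
\begin{itemize}
\item[1)] The model \eqref{eq:ren} is well-posed, contracting and
$(\mu,\nu)$-biLipschitz.
\item[2)] $D_{22}$ is invertible, and the inverse model \eqref{eq:iren} is
well-posed, contracting and $(1/\nu,1/\mu)$-biLipschitz.
\end{itemize}
\end{thm}

\begin{remark}\label{rem:misprint}
In \cite[Eq.~(28)]{zwm25} the numbers $\xi$ and $\rho$ are printed in each
other's places. The placement in \eqref{eq:M} is the one called for by
Definition~6, Lemma~1 and the proof of Theorem~2 in that paper, and it
agrees with the supply rate in \cite[Thm.~2]{zwm26}.
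Section~\ref{sec:printed} deals with the printed version.
\end{remark}

\begin{proof}
Put
\[
z=2w-v,\qquad R=2\sigma-\mathrm{id},\qquad \Gamma=\Lambda/2.
\]
Then $w=\sigma(v)$ is equivalent to $z=R(v)$. The scalar function $R$ has
slopes in $[-1,1]$ and $\Gamma$ is diagonal, so $R$ is $1$-Lipschitz on
$\R^q$ in the norm $|\cdot|_\Gamma$.

\emph{The norm inequality.} Take any $\delta=(\Delta x,\Delta w,\Delta u)$,
and set $(\Delta x^+,\Delta v,\Delta y)=W\delta$ and
$\Delta z=2\Delta w-\Delta v$. These are the increments allowed by
\eqref{eq:affine} alone, without \eqref{eq:activation}. Multiplying out
\eqref{eq:M} gives
\[
\begin{split}
\delta^\top M\delta={}&|\Delta x|_P^2-|\Delta x^+|_P^2
+s(\Delta u,\Delta y)\\
&+2\Delta w^\top\Lambda(\Delta w-\Delta v),
\end{split}
\]
and the last term equals $|\Delta z|_\Gamma^2-|\Delta v|_\Gamma^2$. A
positive definite form dominates a small multiple of any quadratic form.
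Hence there is $\alpha\in(0,1)$ with
$\delta^\top M\delta\ge(1-\alpha^2)(|\Delta x|_P^2+|\Delta z|_\Gamma^2)$
for all $\delta$, that is,
\begin{equation}\label{eq:key}
\boxed{\begin{aligned}
&|\Delta x^+|_P^2+|\Delta v|_\Gamma^2\\
&\quad\le\alpha^2\bigl(|\Delta x|_P^2+|\Delta z|_\Gamma^2\bigr)
+s(\Delta u,\Delta y).
\end{aligned}}
\end{equation}
The last diagonal block of $M\succ0$ gives $D_{22}+D_{22}^\top\succ0$, so
$D_{22}$ is invertible. Thus \eqref{eq:iren} is defined, and
\eqref{eq:key} holds for its affine equation too. By \eqref{eq:supply},
$s\le0$ if $\Delta u=0$ or $\Delta y=0$. So \emph{for either model, $s$ can
be dropped when the input of that model is held fixed.}

\emph{Well-posedness.} Take either model, let $D$ be $D_{11}$ or
$\hat D_{11}$ accordingly, and put $E=2I-D$. Vary $w$ while holding the
state and the input fixed. Then $\Delta v=D\Delta w$ and
$\Delta z=E\Delta w$, so \eqref{eq:key} yields
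\[
|D\Delta w|_\Gamma\le\alpha|E\Delta w|_\Gamma
\quad\text{for all }\Delta w\in\R^q.
\]
If $E\Delta w=0$, then $D\Delta w=0$ and $2\Delta w=(D+E)\Delta w=0$. So
$E$ is invertible, and $DE^{-1}$ is $\alpha$-Lipschitz in
$|\cdot|_\Gamma$. With $v=Dw+b_w$, the substitution $z=2w-v=Ew-b_w$ is
therefore bijective, and it turns \eqref{eq:implicit} into
\[
z=R\bigl(DE^{-1}(z+b_w)+b_w\bigr).
\]
The right side is $\alpha$-Lipschitz in $z$. By Banach's fixed point
theorem, there is exactly one solution.

\emph{Contraction.} The two models have the same trajectories. For any two
of these, $z_t=R(v_t)$ gives $|\Delta z_t|_\Gamma\le|\Delta v_t|_\Gamma$,
so \eqref{eq:key} implies
\begin{equation}\label{eq:diss}
|\Delta x_{t+1}|_P^2\le\alpha^2|\Delta x_t|_P^2+s(\Delta u_t,\Delta y_t).
\end{equation}
If the trajectories share $u$ or share $y$, we drop $s$ and obtain
$|\Delta x_t|_P\le\alpha^t|\Delta x_0|_P$. Both models are thus
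contracting, with $\kappa^2=\lambda_{\max}(P)/\lambda_{\min}(P)$.

\emph{Bi-Lipschitz bounds.} Sum \eqref{eq:diss} over $0\le t\le T$, using
$\alpha<1$ and the second form of \eqref{eq:supply}:
\begin{equation}\label{eq:disk}
\|\Delta y-c\Delta u\|_T^2\le r^2\|\Delta u\|_T^2+c|\Delta x_0|_P^2.
\end{equation}
For $\Delta x_0=0$, the triangle inequality places $\|\Delta y\|_T$ between
$(c-r)\|\Delta u\|_T=\mu\|\Delta u\|_T$ and
$(c+r)\|\Delta u\|_T=\nu\|\Delta u\|_T$. This is the bound in 1). Read with
$y$ as the input, it is the bound in 2).
\end{proof}

\subsection{Robust Invertibility}

Since both models are well-posed and share their trajectories, the operator
of \eqref{eq:iren} with initial state $a$ is $\G_a^{-1}$. Robust
invertibility \cite[Def.~5]{zwm25} asks that the reconstruction errors be
bounded linearly by the signal perturbation and the mismatch of initial
states. It follows by keeping the last term of \eqref{eq:disk}.

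\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let $a,b\in\R^n$ and
$\varepsilon=\sqrt c\,|a-b|_P$. For all $u,y,\delta_u,\delta_y\in\ell^m$
and $T\in\N$,
\begin{align*}
\|\G_b^{-1}(\G_a(u+\delta_u))-u\|_T
&\le\frac{\varepsilon}{\mu}+\frac\nu\mu\|\delta_u\|_T,\\
\|\G_a(\G_b^{-1}(y+\delta_y))-y\|_T
&\le\varepsilon+\frac\nu\mu\|\delta_y\|_T.
\end{align*}
\end{cor}

\begin{proof}
For trajectories starting at $a$ and $b$, \eqref{eq:disk} gives
$\|\Delta y-c\Delta u\|_T\le r\|\Delta u\|_T+\varepsilon$, and hence
\[
\mu\|\Delta u\|_T-\varepsilon\le\|\Delta y\|_T
\le\nu\|\Delta u\|_T+\varepsilon.
\]
For the first claim, apply the left inequality to the trajectory from $a$
with output $\G_a(u)$ and the one from $b$ with output $\G_a(u+\delta_u)$.
Here $\|\Delta y\|_T\le\nu\|\delta_u\|_T$ by Theorem~\ref{thm:main}. For
the second, apply the right inequality to the trajectory from $b$ with
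input $\G_b^{-1}(y)$ and the one from $a$ with input
$\G_b^{-1}(y+\delta_y)$. Here $\|\Delta u\|_T\le\|\delta_y\|_T/\mu$.
\end{proof}

\section{The Printed Inequality and an Example}\label{sec:printed}

Let $M'$ be the matrix \eqref{eq:M} with $\xi$ and $\rho$ interchanged, so
that \cite[Eq.~(28)]{zwm25} reads $M'\succ0$.

\begin{cor}
Assume the hypotheses of Theorem~\ref{thm:main} with $M'$ in place of $M$.
Then $D_{22}$ is invertible and both models are well-posed and contracting.
The model \eqref{eq:ren} is $(1/\nu,1/\mu)$-biLipschitz, and
\eqref{eq:iren} is $(\mu,\nu)$-biLipschitz.
\end{cor}

\begin{proof}
Replacing $(\mu,\nu)$ by $(1/\nu,1/\mu)$ in \eqref{eq:weights} interchanges
$\xi$ and $\rho$. Apply Theorem~\ref{thm:main} to that pair.
\end{proof}

When $\mu\nu=1$ this is the printed statement. When $\mu<\nu$ and
$\mu\nu\ne1$, the printed bi-Lipschitz constants are false. To see this,
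take $n=q=m=1$, $P=\Lambda=1$ and $D_{22}=d$, with all other weights and
all biases zero. Then $y_t=du_t$ and
\[
M'=\operatorname{diag}\bigl(1,\;2,\;\xi(d-1/\nu)(1/\mu-d)\bigr).
\]
So $M'\succ0$ for every $d\in(1/\nu,1/\mu)$, whereas the model is
$(\mu,\nu)$-biLipschitz only if $|d|\in[\mu,\nu]$. The first interval
contains numbers below $\mu$ if $\mu\nu>1$, and above $\nu$ if $\mu\nu<1$.
For instance, $(\mu,\nu)=(0.1,5)$ admits $d=8$.

\section{Conclusions}

In the variable $z=2w-v$, the biLipREN condition says that the linear part
of the network shrinks $(\Delta x,\Delta z)$ to $(\Delta x^+,\Delta v)$ by
a factor $\alpha<1$, up to a supply term. That term is nonpositive when
either external signal is fixed. Shrinking in $z$ gives well-posedness,
shrinking in $x$ gives contraction, and summing the supply gives the
bi-Lipschitz bounds, for the model and its inverse together.

\end{document}
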